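# Stable Queries Are Complete for Private Statistics in Batch, but Not Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Thakkar and Thakurta introduced a mechanism that releases the exact value of a function whenever the dataset is far from changing it. We ask how much of differential privacy (DP) this mechanism captures. We count samples only, and our constructions may take exponential time.

For batch statistical tasks, one query suffices. Every $(1,\delta_0)$-DP algorithm on $n$ i.i.d. samples can be reproduced, within total variation $\beta+n\delta_0+\delta$, by one $(\epsilon,\delta)$-DP stable query on $O(n\log(2/\delta)/(\beta\epsilon))$ samples. So any $\delta_0\ll1/n$ can be reduced at a cost linear in $n$, where the known general reduction is quadratic.

For tasks with $m$ online rounds, the mechanism can need $\tilde\Omega(m^{1/4})$ samples where $O(\log m)$ suffice for DP. The exponent $1/4$ is exact when $n\delta_0$ is small. A variant that tests likelihoods instead of values has polylogarithmic overhead online, provided $n\delta_0$ is polylogarithmically small.

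## 1. Stable Queries: Standard Use

A dataset is a tuple of records, and two datasets are neighbors if they differ in one record. An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. For an interactive algorithm, this must hold for its transcript with every analyst. All alphabets are finite, and no upper bound depends on their sizes.

For a function $f$ of the dataset, $\mathrm{dist}_f(S)$ is the least number of replacements that changes $f(S)$. It is $\infty$ if $f$ is constant. The mechanism of [Bassily-Thakkar-Thakurta'18] releases $f(S)$ when this distance is large, and refuses otherwise. They apply it to the votes of classifiers trained on disjoint chunks of data.

**Main issues with this approach:**

- Exact invariance of a value looks much stronger than DP, which asks only for similar distributions.
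- The known generic way to make disjoint chunks agree squares the sample size.
- When the approach gives a poor bound, it is unclear whether the queries or the mechanism are at fault.

## 2. Stable Queries: Alternative View

We treat the mechanism as a model of computation. A *stable-query algorithm* is a randomized procedure whose only access to the data is one run of the mechanism.

A *statistical task* is a family of distributions $D$, each with a set of acceptable outputs. The input is an i.i.d. sample from $D$. Learning, estimation and testing are examples.

**Goals:**

- *Completeness:* simulate any private algorithm by stable queries.
- *Transfer of guarantees:* preserve its output distribution.
- *Exact cost:* find the sample overhead, both in batch and online.

## 3. Related Work

- Subsample-and-aggregate is from [Nissim-Raskhodnikova-Smith'07]. Distance tests are from [Dwork-Lei'09, Thakurta-Smith'13], and sparse vector is from [DNRRV'09].
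- Teachers that vote with shared randomness appear in [Ghazi-Kumar-Manurangsi'21, Cohen et al.'23]. We use such votes in Theorem 3, with standard exponential clocks (see [Angel-Spinka'19]).
- [Bun et al.'23] convert DP to replicability and back.
  - This reduces $\delta$ for every statistical task using $\tilde O(n^2)$ samples, the best general bound we know of.
  - They show that reaching replicability needs the square. Our batch reduction avoids replicability.
- Large subsets that are stable under deletion were used by [Kohli-Laskowski'23, Ghazi et al.'23]. We borrow their observation that any two such subsets have a large intersection.
- Our tracing game is a variant of those in [Dwork et al.'15, Steinke-Zakynthinou'20].
- The closest work is [Yu-Deng-Liu'26], which characterizes private *binary PAC learning* at fixed accuracy and confidence.
  - They also use exponential clocks, and control deletions chosen after the output is known.
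  - For that task, their results already reduce $\delta$ at near-linear cost. Our batch theorem covers every statistical task and preserves the output distribution.

We know of no earlier counterpart to our online results.

## 4. Results

1. **One stable query is complete in batch** (Theorem 1).
   - At constant error, any $(1,\delta_0)$-DP algorithm with $n\delta_0$ below a small constant is simulated on $O(n\log(2/\delta)/\epsilon)$ samples.
   - This is optimal up to a factor $\log n$, among all private algorithms.
2. **Weaker hypotheses suffice** (Theorem 2).
   - It is enough that, on i.i.d. data, the output usually survives every single replacement, or that no attacker is likely to name one training record.
3. **Online, the cost in the number of rounds is $m^{1/4}$**, up to logarithms (Theorems 3 and 4).
   - For small $n\delta_0$ and constant error, $\tilde O(n^2m^{1/4}/\epsilon)$ samples suffice.
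   - A soft-label task with $n=O(\log m)$ requires $\tilde\Omega(m^{1/4})$.
4. **Extension: stable likelihoods** (Theorem 5).
   - A modified mechanism has overhead polynomial in $\log(nm/\delta)$ and $1/\epsilon$, provided $n\delta_0$ is inverse-polynomially small in these quantities.

## 5. Generic paradigm for stable queries

**Inputs:** a dataset $S$ of size $N$, parameters $\epsilon,\delta\in(0,1)$, a bound $q$ on the number of queries, and a cut-off $1\le T\le q$. Put
$$\lambda=\frac{\min\{2T,\sqrt{32T\ln(4/\delta)}\}}{\epsilon},\qquad \Gamma=\lceil 7\lambda\ln(16q/\delta)\rceil .$$

1) Draw the threshold $3\Gamma/2+\mathrm{Lap}(\lambda)$.

2) On query $f$, return $f(S)$ if $\mathrm{dist}_f(S)+\mathrm{Lap}(2\lambda)$ exceeds the threshold.

3) Otherwise return $\perp$ and redraw the threshold. Stop after $T$ refusals.

**Lemma 1** ([Bassily-Thakkar-Thakurta'18], with adjusted constants). *The mechanism is $(\epsilon,\delta)$-DP for adaptive queries. Except with probability $\delta/8$, all replies obey:*

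> **(R)** If $\mathrm{dist}_f(S)\le\Gamma$, the reply is $\perp$. If $\mathrm{dist}_f(S)>2\Gamma$, it is $f(S)$.

*Proof.* Rule (R) follows from a union bound over at most $2q$ Laplace variables.

Distances have sensitivity 1, so the sequence of refusals is $(\epsilon,\delta/4)$-DP by the sparse vector theorem [Dwork-Roth'14, Theorem 3.25]. Fix neighbors $S,S'$, and consider the hybrid that tests on $S'$ but releases $f(S)$. It is $(\epsilon,\delta/4)$-close to the run on $S$. It equals the run on $S'$ whenever (R) holds. ∎

In accuracy proofs we override any reply that violates (R), at a cost of $\delta/8$ in probability. We assume nothing about which of the two replies is given between $\Gamma$ and $2\Gamma$.

**Clocks.** Draw independent $E_y\sim\mathrm{Exp}(1)$, one for each output $y$. The *winner* for a nonzero weight vector $w\ge0$ minimizes $E_y/w(y)$. It equals $y$ with probability $w(y)/\sum w$.

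**Lemma 2.** *Suppose every vector $w$ in a family satisfies $L\le w\le U$. Then*
$$\Pr[y\text{ wins for all }w]\ge \frac{L(y)}{\sum U},\qquad \Pr[y\text{ wins for some }w]\le \frac{U(y)}{\sum L}.$$

*Proof.* If $y$ wins for the vector equal to $L$ at $y$ and $U$ elsewhere, it wins for all $w$. If it wins for some $w$, it wins for the vector equal to $U$ at $y$ and $L$ elsewhere. ∎

## 6. Privately simulating batch algorithms

**Idea:** run the algorithm on a hidden subsample. A small deletion can greatly reduce the probability of an output only if that output points to the deleted records. So when tracing fails, one clock wins under all small deletions at once.

**Setup.** Let $M$ be any randomized algorithm on $n$ records, and let $S$ have $N$ records. Let $I$ be a uniform ordered $n$-tuple of distinct indices in $[N]$, and let $Z$ be the law of $M(S_I)$.

An attacker sees $S$ and $M(S_I)$, and names $g$ indices. It wins if at least one lies in $I$. Let $\tau_g(S)$ be its best winning probability.

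**Inputs:** $M$, an integer radius $r\ge1$, and $N\ge n+2r$.

0) Draw clocks, independently of the data. They determine a query $f$ as follows.

1) For each $B\subseteq[N]$ of size $N-2r$, find the winner for
$$Z_B(y)=\Pr[I\subseteq B,\ M(S_I)=y].$$
It depends on the data only through $S_B$.

2) Call a set $A$ of size $N-r$ *unanimous for $y$* if $y$ wins for all such $B\subseteq A$.

3) Let $f(S)=y$ if some set is unanimous for $y$. If there is none, let $f(S)=\star$.

Two sets of size $N-r$ share at least $N-2r$ indices, so $f$ is well defined.

**Lemma 3.** *Fix $S$ and let $\tau=\tau_{2r}(S)<1$. There is a vector $0\le L\le Z$ of total mass $1-\tau$ such that, for every $y$,*
$$\Pr[f(S)=y,\ \mathrm{dist}_f(S)>r]\ge L(y),\qquad \Pr[f(S)=y]\le \frac{Z(y)}{1-\tau}.$$

*Proof.* Let $L(y)=\min_B Z_B(y)$. An attacker who names the complement of $B$ on seeing $y$ contributes $Z_B(y)$ to its losing probability. Minimizing separately for each $y$ gives $\sum L=1-\tau$.

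Since $L\le Z_B\le Z$, Lemma 2 shows that $y$ wins for every $B$ with probability at least $L(y)$. Suppose it does, and let $S'$ differ from $S$ in at most $r$ records. Any $N-r$ unchanged positions are unanimous for $y$ in $S'$, so $f(S')=y$. This proves the first bound.

If $f(S)=y$, then $y$ wins for some $B$. Lemma 2 gives the second bound. ∎

**Lemma 4.** *The following bounds on tracing hold. Expectations are over i.i.d. samples from $D$.*

*(a) If $M$ is $(\epsilon_0,\delta_0)$-DP, then $\tau_g(S)\le n\delta_0+e^{\epsilon_0}gn/N$ for every $S$.*

*(b) Suppose $M$ draws a function $F$ independently of the data and applies it. If $\mathrm{dist}_F>1$ at the sample with probability at least $1-\gamma$, then $\mathbb E\,\tau_g\le\gamma+gn/(N-n)$.*

*(c) If $\mathbb E\,\tau_1\le\gamma$ for datasets of some size $n'>n$, then $\mathbb E\,\tau_g\le\gamma+gn'/N$ for datasets of any size $N\ge n'$.*

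*Proof.* Let $R(y)$ be the set that the attacker names on output $y$.

(a) To sample $I$ conditioned on $j\in I$, draw $I$ and, if $j$ is absent, overwrite a random position by $j$. This changes at most one record. Hence
$$\Pr[j\in R\mid j\in I]\le e^{\epsilon_0}\Pr[j\in R]+\delta_0.$$
Multiply by $\Pr[j\in I]=n/N$ and sum over $j$.

(b) Fix $S$ and $F$. Consider a tuple $I$ on which the attacker wins and $\mathrm{dist}_F(S_I)>1$. Replace its first named index by any of the $N-n$ unused indices. The new tuple has the same output, and so the same named set.

From the new tuple we can recover $I$ by specifying one of $n$ positions and one of $g$ named indices. Therefore such tuples $I$ form at most a $gn/(N-n)$ fraction of all tuples. Average over $S$ and $F$.

(c) We build a one-guess attacker for size $n'$. It places its records at random positions in $[N]$ and fills the rest with fresh samples. It then runs the $g$-guess attacker, and picks a named position that is one of its own, if there is one.

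Condition on the large dataset, on $I$, and on the output. The attacker's own positions outside $I$ form a uniform $(n'-n)$-subset of $[N]\setminus I$. So the probability that one of them is named is at most $g(n'-n)/(N-n)\le gn'/N$. Outside this event, it wins whenever the $g$-guess attacker does. ∎

**Theorem 1.** *Let $M$ be $(\epsilon_0,\delta_0)$-DP on $n$ records, and let $\epsilon,\delta,\beta\in(0,1)$.*

*(i) There is an $(\epsilon,\delta)$-DP algorithm that asks one stable query on*
$$N=O\!\left(\frac{e^{\epsilon_0}\,n\log(2/\delta)}{\beta\epsilon}\right)$$
*records. On every $S$, its output is within total variation $n\delta_0+\beta+\delta$ of $M(S_I)$. On i.i.d. data, it is therefore that close to $M(D^n)$.*

*(ii) Suppose $n\delta_0\le1/4$ and $M$ solves a statistical task with failure probability $\beta_0$. Then $T=\lceil\log_2(1/\beta)\rceil$ stable queries on $O(e^{\epsilon_0}nT\log(2T/\delta)/\epsilon)$ records solve it with $(\epsilon,\delta)$-DP and failure probability at most $4\beta_0+\beta+\delta$.*

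*Proof.* Privacy is Lemma 1. Take $r=2\Gamma$ in both parts.

(i) Set $q=T=1$ and $N=\lceil8\Gamma e^{\epsilon_0}n/\beta\rceil$. Lemma 4(a) gives $\tau\le n\delta_0+\beta$. By (R) and Lemma 3, the output law dominates $L$. So it is within $\tau$ of $Z$.

(ii) Set $q=T$ and $N=\lceil16\Gamma e^{\epsilon_0}n\rceil$, so that $\tau\le1/2$. Ask the query with fresh clocks until the reply is neither $\perp$ nor $\star$, at most $T$ times.

Given the past, each attempt succeeds with probability at least $1/2$, and returns $y$ with probability at most $2Z(y)$. The expected number of attempts is at most 2. Thus $y$ is output with probability at most $4Z(y)$, and all attempts fail with probability at most $\beta$. Sum over unacceptable $y$ and average over $S$. ∎

**Theorem 2.** *Suppose that, on $D$, the algorithm $M$ satisfies the hypothesis of Lemma 4(b) or 4(c). In the first case put $n'=n$. Then one $(\epsilon,\delta)$-DP stable query on $O(n'\log(2/\delta)/(\beta\epsilon))$ samples reproduces $M(D^n)$ within total variation $\gamma+\beta+\delta$. The query does not depend on $D$.*

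*Proof.* Take $q=T=1$, $r=2\Gamma$ and $N=\lceil8\Gamma n'/\beta\rceil$. Lemma 4 gives $\mathbb E\,\tau_{2r}\le\gamma+\beta$. Argue as in Theorem 1(i) and average over $S$. ∎

Conversely, Lemma 3 with $r=1$ turns a $(1,\delta_0)$-DP algorithm with small $n\delta_0$ into one of type (b), on $O(n)$ samples. Thus privacy and invariance under a single replacement have the same sample complexity up to $O(\log(2/\delta))$, allowing a small additive change in failure probability.

### Optimality

Let $n\ge20$ and $W\ge\epsilon/\delta$. For $x\in[W]$, let $D_x$ put mass $20/n$ on $x$ and the rest on $0$. The task is to output $x$.

With probability at least $0.99$, a sample of size $n$ has three or more copies of $x$. The most frequent nonzero value is then correct and survives any single replacement.

Now suppose an $(\epsilon,\delta)$-DP algorithm succeeds with probability $2/3$ on $N$ samples. Pick $x$ that it outputs with probability at most $1/W$ on the all-zero dataset. By Markov's inequality, it succeeds with probability at least $1/2$ on some dataset with at most $k=200N/n$ copies of $x$. Group privacy gives $1/2\le e^{\epsilon k}\cdot2\delta/\epsilon$, so
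$$N\ge \frac{n\ln(\epsilon/(4\delta))}{200\,\epsilon}.$$

At constant error and for $\delta\le\epsilon^2/16$, Theorem 2 is therefore optimal. By Theorem 2, this task also has a $(1,n^{-2})$-DP solver on $O(n\log n)$ samples. Hence Theorem 1 is optimal up to $\log n$ in the same range, for $\epsilon_0=1$.

The term $n\delta_0$ cannot be dropped. Returning a random record is $(0,1/n)$-DP. But an $(\epsilon,\delta)$-DP algorithm returns one of $N$ uniform records from a domain $X$ with probability at most $N(e^\epsilon/|X|+\delta)$.

## 7. Privately answering online queries

An analyst now sends $m$ queries, and each must be answered before the next arrives. The analyst may know $D$, but learns about the sample only from the answers. It suffices to consider deterministic analysts.

Let $M$ be an interactive algorithm on $n$ records. For an index set $B$ and a partial transcript $\omega$, let $P_B(\omega)$ be the probability that $M$, run on a random $n$-tuple from $B$, gives the answers in $\omega$ to the queries in $\omega$.

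### Upper bound

**Inputs:** $M$ and a chunk size $b\ge2n$. Set $T=\lceil\sqrt m\rceil$, $q=m+T$ and $k=10\Gamma$.

1) Split the $N=kb$ records into chunks $B_1,\dots,B_k$. Write $P_i=P_{B_i}$.

2) In each round, let $p_i$ be the law of the next answer under $P_i$, given the transcript. Draw fresh clocks. Teacher $i$ votes for the winner for $p_i$, and abstains if $p_i$ is undefined.

3) Ask the stable query whose value is the answer with more than $k/2$ votes, or $\star$ if there is none.

4) If the reply is $\perp$ or $\star$, retry with new clocks. Otherwise pass it to the analyst. Abort after $T$ failed attempts in total.

**Theorem 3.** *This algorithm is $(\epsilon,\delta)$-DP and uses $O(b\,m^{1/4}\log^{3/2}(2m/\delta)/\epsilon)$ samples. If $M$ is $(1,\delta_0)$-DP, then for every $D$ and analyst, its transcript is within total variation*
$$\delta+O\big((n^2/b+n\delta_0)^{1/3}\big)$$
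*of the transcript of $M(D^n)$.*

*Proof.* Privacy is Lemma 1. Write $H^2(p,p')=1-\sum\sqrt{pp'}$, so that $\mathrm{TV}\le\sqrt2H$. Let $Q=\mathbb E P_i$ be the target law, and put $\kappa=n^2/b+n\delta_0$. We may assume that $\kappa$ is below a small constant.

*Step 1: each teacher is close to $Q$.* Fix a record of the chunk and put $\pi=n/b$. Then $P_i=(1-\pi)R+\pi R_1$, where $R$ and $R_1$ condition on that record being unused and used. By privacy, $R_1\le eR+d$ for some $d\ge0$ of mass at most $\delta_0$. Hence $|P_i-R|\le\pi(2R+d)$. Splitting according to whether $d\le R$ gives
$$\|\sqrt{P_i}-\sqrt R\|^2\le\sum\frac{(P_i-R)^2}{P_i+R}\le9\pi^2+3\pi\delta_0 .$$
Since $R$ does not depend on the record, the Efron–Stein inequality gives $1-\|\mathbb E\sqrt{P_i}\|^2=O(\kappa)$. As $\sqrt Q\ge\mathbb E\sqrt{P_i}$ pointwise, we get $\mathbb E H^2(P_i,Q)=O(\kappa)$.

*Step 2: the rounds share one Hellinger budget.* Let $p_0$ be the next-answer law under $Q$. Telescoping over rounds gives
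$$H^2(P_i,Q)=\sum_t\sum_{\omega_{t-1}}\sqrt{P_i(\omega_{t-1})Q(\omega_{t-1})}\;H^2(p_i,p_0).$$
Call teacher $i$ *on track* while $P_i\ge Q/4$ on all prefixes so far. In round $t$, let
$$h_t=\frac1k\sum_{i\text{ on track}}H^2(p_i,p_0).$$
The identity gives $\mathbb E_S\mathbb E_Q\sum_th_t=O(\kappa)$.

The event $E$ that teacher $i$ ever goes off track satisfies $P_i(E)\le Q(E)/4$. Hence $Q(E)\le8H^2(P_i,Q)$.

Put $\eta=\kappa^{2/3}$. Call round $t$ *regular* if $Q(\omega_{t-1})>0$, at most $k/10$ teachers are off track, and $h_1+\dots+h_t\le\eta$. Under $Q$, on average over $S$, some round is irregular with probability $O(\kappa/\eta)$.

*Step 3: one attempt in a regular round.* Let $v_i$ be the winner for $p_i$, including $i=0$, and let $t_i=\mathrm{TV}(p_i,p_0)$. By Lemma 2,
$$\Pr[v_i=v_0=a]\ge\min\{p_i(a),p_0(a)\}/(1+t_i).$$
So exactly one of $v_i,v_0$ equals $a$ with probability at most $|p_i(a)-p_0(a)|+2t_ip_0(a)$.

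Let $w(a)$ be the probability that the attempt returns $a$, given the whole past. An answer with $0.8k$ votes has distance at least $3\Gamma$, and so is returned. Therefore, if exactly one of "$v_0=a$" and "$a$ is returned" occurs, at least $k/10$ on-track teachers disagree with $v_0$ about $a$. By Markov's inequality,
$$|w(a)-p_0(a)|\le\frac{10}k\sum_{i\text{ on track}}\big(|p_i(a)-p_0(a)|+2t_ip_0(a)\big).\tag{1}$$
Summing over $a$ shows that the attempt fails with probability $O(\sqrt{h_t})$, which is at most $1/2$.

Let $\phi(u)=u^2/(u+p_0(a))$, with $\phi(0)=0$. This function is increasing and convex, and $\phi(cu)\le c^2\phi(u)$ for $c\ge1$. Also, $\phi(|x-p_0(a)|)$ is within a factor 4 of $(\sqrt x-\sqrt{p_0(a)})^2$.

Apply $\phi$ to (1), use Jensen's inequality, and sum over $a$. This gives $\|\sqrt w-\sqrt{p_0}\|^2=O(h_t)$. Normalizing $w$ at most doubles this norm. Given $S$ and the transcript, the law of the round's answer is a mixture of normalized vectors $w$. By convexity, its squared Hellinger distance from $p_0$ is $O(h_t)$.

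*Step 4: all rounds.* Consider the process that has no cut-off and follows $Q$ from the first irregular round on. (Where $Q$ vanishes, it continues arbitrarily.) Along every path, its conditional squared Hellinger distances from $Q$ sum to $O(\eta)$. Backward induction on the affinity $1-H^2$ shows that it is within total variation $O(\sqrt\eta)$ of $Q$.

This process meets an irregular round with probability $O(\sqrt\eta+\kappa/\eta)$. By Cauchy–Schwarz, its expected number of failed attempts is $O(\sqrt{m\eta})$. So it reaches $T$ failures with probability $O(\sqrt\eta)$. Outside these two events, it coincides with the algorithm. The total error is $O(\kappa^{1/3})$. ∎

### Lower bound

**Setup.** There are $U$ features, with unknown soft labels $\vartheta_1,\dots,\vartheta_U\in[0,1)$. A record holds an independent unbiased rounding of each $\vartheta_j$ to an adjacent multiple of $1/W$. A query is an index $j$. With probability at least $2/3$, all $m$ answers must be within $0.1$ of the queried labels.

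**Theorem 4.** *For every $m\ge2$ and $0<\delta_0\le1/m$, there are $W$ and $U$ such that:*

*(i) a $(1,\delta_0)$-DP algorithm solves this task with $n=O(\log(1/\delta_0))$ samples;*

*(ii) every stable-query algorithm that solves it, whatever its $\epsilon,\delta,q,T$, needs*
$$N=\Omega\big(m^{1/4}/\sqrt{\log(1/\delta_0)}\big).$$

If the $m$ queries were announced together, Theorem 1 would solve the same task with polylogarithmically many samples, for $\delta_0=1/m$.

*Proof of (i).* Take $W=\lceil C\sqrt m\log(1/\delta_0)\rceil$ and $n=\lceil C\log(1/\delta_0)\rceil$, with $C$ large.

On query $j$, find two adjacent grid points that cover the most records in column $j$. Let $c$ be that count, and let $z$ be the left point. Use a $\tfrac12$-DP sparse vector test to halt when $c$ appears to be below $5n/6$. Otherwise output $z$ plus Gaussian noise of standard deviation $O(\sqrt{m\log(1/\delta_0)})/W$, rounded to the grid.

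Except with probability $\delta_0/10$, all test errors are below $n/12$. On valid data $c=n$ and $|z-\vartheta_j|\le2/W$, so accuracy follows from a union bound.

For privacy, fix neighbors $S,S'$. If $c(S')\ge3n/4$, the two chosen windows cover a common unchanged record, so $|z(S)-z(S')|\le1/W$. In all other rounds, modify the run on $S'$ to use $z(S)$. This changes its law by at most $\delta_0/10$.

Each run can be generated by first producing all $m$ Gaussian answers and then truncating with the test. For a suitable constant in the noise, the Gaussian parts are $(\tfrac12,\delta_0/10)$-close. Composition finishes the proof. ∎

**Idea for (ii):** a rounding chosen online has a boundary in every round. With enough features, the algorithm cannot arrange in advance for these boundaries to miss the sample together.

Draw the $\vartheta_j$ independently and uniformly, so that the columns of $S$ are i.i.d. Call a function $a_j$ *good at $S$* if $\mathrm{dist}_{a_j}(S)>\Gamma$ and $a_j(S)$ is within $0.15$ of the first entry of column $j$.

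**Lemma 5.** *Fix $W\ge20$, $1\le\Gamma<N$ and $\zeta>0$. Put $u=\Gamma/(4(N+1)W)$. For all sufficiently large $U$ and any functions $a_1,\dots,a_U$, the event $G$ that at least $(1-u)U$ of them are good has probability at most $\zeta$.*

*Proof.* Let $\nu$ be the law of a column. It has the following description. Choose a uniform permutation $\pi$ of $[N]$ and a uniform *position* $\theta(N+1)+c$, where $0\le\theta<W$ and $0\le c\le N$. Entry $i$ is then $(\theta+\mathbf 1[\pi(i)\le c])/W$. This is correct because a binomial count with uniform bias is uniform. Increasing the position by one changes at most one entry.

Let $s_j=\mathbf 1[a_j>1/2]$. For $x$ in the support of $\nu$, define
$$A(x)=\frac1U\sum_j\mathbb E[\mathbf 1_Gs_j\mid \mathrm{col}_j=x],\qquad B(x)=\frac1U\sum_j\Pr[G,\ a_j\text{ not good}\mid \mathrm{col}_j=x].$$
Below, $o(1)$ tends to zero as $U\to\infty$, uniformly in the functions $a_j$.

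Suppose $x,x'$ differ only on a set $R$ of at most $\Gamma$ rows. Let $s_j^R$ be $s_j$ evaluated after zeroing these rows in every column. It equals $s_j$ whenever $a_j$ is good. Put
$$\psi_j=\frac{\mathbf 1[\mathrm{col}_j=x]}{\nu(x)}-\frac{\mathbf 1[\mathrm{col}_j=x']}{\nu(x')}.$$
Given all rows outside $R$, the $s_j^R$ are fixed, and the $\psi_j$ are independent with mean zero. So the functions $s_j^R\psi_j$ are orthogonal, with a bound independent of $U$. Bessel's inequality gives $\frac1U\sum_j\mathbb E[\mathbf 1_Gs_j^R\psi_j]=o(1)$. Hence
$$|A(x)-A(x')|\le B(x)+B(x')+o(1).\tag{2}$$
Bessel's inequality for the functions $\mathbf 1[\mathrm{col}_j=x]/\nu(x)-1$ likewise gives $\frac1U\sum_j\Pr[G\mid\mathrm{col}_j=x]=\Pr[G]+o(1)$.

Fix $\pi$, and split the positions into $\Gamma$ paths according to their residues modulo $\Gamma$. At the start of a path all entries are at most $1/W$, so $A\le B$. At its end all entries are at least $1-1/W$, so $A\ge\Pr[G]-B-o(1)$. Summing (2) along the path gives
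$$2\sum_{x\text{ on the path}}B(x)\ge\Pr[G]-o(1).$$
Sum over the paths and average over $\pi$ to get $\mathbb E_\nu B\ge2u\Pr[G]-o(1)$. By the definition of $G$, we also have $\mathbb E_\nu B\le u\Pr[G]$. Thus $\Pr[G]=o(1)$. ∎

*Proof of (ii).* We may assume $N\le m$. Choose $U$ so that Lemma 5 holds with $\zeta=e^{-m}/m$ for all $\Gamma<N\le m$. Draw the queries $j_1,\dots,j_m$ independently and uniformly.

With (R) enforced, the algorithm succeeds with probability at least $1/2$. Fix its own coins so that this remains true. If $\Gamma\ge N$, every nonconstant query is refused and the replies are independent of the data, which rules out such success. So $\Gamma<N$.

A *pattern* specifies which of the $q$ stable queries are refused. There are at most $(q+1)^T$ patterns. For each pattern, run the algorithm by replying $\perp$ to those queries and $f(S)$ to all others. Its answer in round $t$ is then a deterministic function of $S$ and $j_1,\dots,j_t$. Use a default answer if it has stopped.

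In a successful true run, every answered query has distance above $\Gamma$. The run with the same pattern is therefore identical on all datasets within distance $\Gamma$ of $S$. So all its $m$ answers are good. It follows that some fixed pattern has all answers good with probability at least $\frac12(q+1)^{-T}$.

For that pattern, apply Lemma 5 to each round $t$ and each fixed $j_1,\dots,j_{t-1}$. These indices are independent of $S$. So, except with probability $m\zeta$, in every round at least a $u$ fraction of the choices of $j_t$ give an answer that is not good. Hence all answers are good with probability at most $m\zeta+(1-u)^m\le2e^{-um}$.

Compare the two bounds and use $\Gamma^2\ge T\ln(q+1)$:
$$\frac{m\Gamma}{4(N+1)W}\le T\ln(q+1)+\ln4\le3\Gamma^2 .$$
Since $\Gamma<N$, we obtain $N(N+1)\ge m/(12W)$. ∎

## 8. Extension: stable likelihoods

**Idea:** Theorem 4 exploits the requirement that answers be stable for fixed coins. We now keep the coins secret, and test whether the *likelihood of the transcript* is stable.

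**Setup.** Let $r$ be the least even integer above $C\log(2m/\delta)/\epsilon$. Let $N\ge n+2r$ and $\eta=\epsilon/(Cr\ln N)$, where $C$ is a large constant.

For $|A|\ge N-r$, let $L_A(\omega)$ and $U_A(\omega)$ be the minimum and maximum of $P_B(\omega)$ over $B\subseteq A$ of size $N-2r$. The average of these values is $P_A(\omega)$.

- $A$ is *tight* at $\omega$ if $0<U_A\le e^\eta L_A$ at $\omega$ and all its prefixes.
- If $A$ is tight at $\omega$ and $x$ is the next query, its *risk* is
$$z_A=\sum_{a:\ A\text{ not tight at }\omega xa}\frac{U_A(\omega xa)}{L_A(\omega)}.$$
- $A$ is *calm* if it is tight and its risks so far, including this round's, sum to at most $\eta$.

These notions depend on the data only through $S_A$. Passing to a subset of size at least $N-r$ preserves tightness and does not increase risk, so it preserves calmness.

Let $d_t$ be the least number of deletions that leaves a calm set in round $t$, capped at $r$. Deleting the changed record shows that $d_t$ has sensitivity 1.

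**Inputs:** $S$, an interactive algorithm $M$, and the parameters above.

0) Draw a secret $\rho\in\{r/2,\dots,r\}$ with probability proportional to $e^{-\epsilon\rho/3}$.

1) In round $t$, use an $\epsilon/3$-DP sparse vector test to halt when $d_t$ appears to exceed $r/4$.

2) Let $\mathcal A_t$ be the family of calm sets of size $N-\rho$. If it is empty, report an error. Let $\mathcal A_t^a$ consist of those that stay tight after answer $a$.

3) Output $a$ with probability proportional to
$$w_t(a)=\frac{\sum_{A\in\mathcal A_t^a}P_A(\omega xa)}{\sum_{A\in\mathcal A_t^a}P_A(\omega)},$$
where $w_t(a)=0$ if $\mathcal A_t^a$ is empty.

**Theorem 5.** *This algorithm is $(\epsilon,\delta)$-DP for every $M$. If $M$ is $(1,\delta_0)$-DP, then for every $S$ and analyst, its transcript is within total variation*
$$\delta+O\!\left(\Big(n\delta_0+\frac{rn}{N}\Big)\frac{r^2\ln^2N}{\epsilon^2}\right)$$
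*of the transcript of $M(S_I)$.*

In particular, $N=\tilde O(nr^3/(\beta\epsilon^2))$ gives error $\delta+O(\beta)$, provided $n\delta_0\le\beta\epsilon^2/(r\ln N)^2$.

*Proof.* Put $\Lambda=1+r\ln N$. Any two tight sets contain a common $B$, so their likelihoods agree within a factor $e^{2\eta}$.

*The normalizers.* Let $c_t=\sum_aw_t(a)$. Give each $A\in\mathcal A_t$ a probability $\mu_A$ proportional to $P_A(\omega)$, and let $p_A$ be its next-answer law. Then
$$c_t-1=\sum_A\mu_A\sum_{a:\,A\notin\mathcal A_t^a}\big(w_t(a)-p_A(a)\big).$$
We have $p_A(a)\le U_A(\omega xa)/L_A(\omega)$. For $A'\in\mathcal A_t^a$, comparing through a common $B\subseteq A\cap A'$ gives
$$p_{A'}(a)\le e^{2\eta}\,U_A(\omega xa)/L_A(\omega).$$
The weighted average $w_t(a)$ obeys the same bound. Since $\mu_A\le e^{2\eta}/|\mathcal A_t|$,
$$|c_t-1|\le\frac2{|\mathcal A_t|}\sum_{A\in\mathcal A_t}z_A\le2\eta.\tag{3}$$

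The families $\mathcal A_t$ shrink over time and have at most $N^r$ members. The $i$-th last set to leave is present only while $|\mathcal A_t|\ge i$, and its risks while present sum to at most $\eta$. The harmonic sum gives $\sum_t|c_t-1|\le2\eta\Lambda$.

*The numerators.* Fix a transcript that can occur. Let $\mathcal B_t=\mathcal A_t^{a_t}$, and let $m_t(\mathcal B)$ be the mean of $P_A(\omega_t)$ over $A\in\mathcal B$. Then
$$\prod_{i\le t}w_i(a_i)=m_t(\mathcal B_t)\prod_{i=2}^t\frac{m_{i-1}(\mathcal B_{i-1})}{m_{i-1}(\mathcal B_i)}.$$
The logarithm of the $i$-th ratio has absolute value $O(\eta)(1-|\mathcal B_i|/|\mathcal B_{i-1}|)$. These fractions sum to at most $\Lambda$.

Let $G_{S,\rho}(\omega_t)$ be the product of the answer probabilities in step 3. We have shown that
$$G_{S,\rho}(\omega_t)=e^{\pm O(\eta\Lambda)}P_A(\omega_t)\quad\text{for every }A\in\mathcal B_t.\tag{4}$$

*Privacy.* Except with probability $\delta$, we have $\rho<r$ and all test errors are below $r/4$. In that case no error is reported.

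Let $S'$ be a neighbor of $S$. Suppose $\rho<r$ and $G_{S,\rho}(\omega_t)>0$. Take $A\in\mathcal B_t$, and remove one index so that the remaining set $A'$ avoids the changed record. Then $A'$ survives along the same transcript for $(S',\rho+1)$, and $P_{A'}$ is within a factor $e^\eta$ of $P_A$. By (4),
$$G_{S,\rho}(\omega_t)\le e^{\epsilon/3}G_{S',\rho+1}(\omega_t).$$

The joint probability of $\rho$ and an error-free outcome is a product of three terms: the probability of $\rho$, the value $G$, and the probability of the test's decisions along that outcome. Passing to $(S',\rho+1)$ loses at most $e^{\epsilon/3}$ in each. Summing proves privacy.

*Accuracy.* Write $P=P_{[N]}$ and $\tau=n\delta_0+2ern/N$. We may assume $\tau\le\eta/10$, since the bound is otherwise trivial. As $\Pr[I\subseteq B]\ge1-\tau$, we have $U_{[N]}\le P/(1-\tau)$.

Run the analyst against $P$. When $[N]$ first ceases to be tight, some $B$ has $P_B\le(1-\eta/3)P$. An attacker who then names the complement of $B$ wins with conditional probability at least $\eta/3$. By Lemma 4(a), tightness is lost with probability at most $3\tau/\eta$.

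While $[N]$ is tight, its risk is at most twice the conditional probability of losing tightness in that round. So its total risk $z$ satisfies $\mathbb Ez\le6\tau/\eta$, and $\Pr[z>\eta]\le6\tau/\eta^2$.

On the remaining transcripts, every $d_t$ is zero and every set survives. Hence $\prod_tw_t(a_t)=P(\omega)$, and (3) gives $\prod_tc_t\le e^{2z}$. The algorithm produces each such transcript with probability at least $(1-\delta)(1-2z)P(\omega)$. The total variation is therefore $\delta+O(\tau/\eta^2)$. ∎

## 9. Summary

1. For batch statistical tasks, one stable query simulates any $(1,\delta_0)$-DP algorithm with small $n\delta_0$, at a cost linear in $n$.
2. Invariance under one replacement, or resistance to one-guess tracing, already gives this conclusion.
3. Online, the worst-case cost in the number of rounds is $m^{1/4}$, up to logarithms and for small $n\delta_0$. We have not determined the optimal dependence on $n$ in Theorem 3.
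4. Extension: testing likelihoods removes the polynomial dependence on $m$, under a stronger bound on $n\delta_0$.
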